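# Exact Cutting-Plane Training in Fixed Dimension: One Slack is Polynomial, Two are Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** Structural SVMs can be trained with one cutting-plane model per example ($n$-slack) or with a single aggregated model (1-slack). Aggregation discards information, and it is usually seen as a way of buying cheaper iterations with more of them. We show that in the worst case the opposite holds. For any fixed number $N$ of features, the unmodified 1-slack algorithm finds the exact optimum in $O((m\log^2 m)^{N+1})$ iterations whenever outputs are assembled from $m$ parts. The bound holds for arbitrary real data and does not depend on the precision, the regularization constant, or any condition number. Its exponent cannot be lowered below $N$. In contrast, the $n$-slack algorithm can need $2^{\Omega(m)}$ passes with a fixed number of features and only two examples, and adding a cache to the 1-slack algorithm can cause the same slowdown. The upper bound also applies to Kelley's method and to aggregated Dantzig–Wolfe column generation with lexicographic tie-breaking.

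**Key words:** Structural SVMs, Cutting-Plane Methods, Column Generation, Strongly Polynomial Bounds

## 1 Introduction

Consider minimizing a sum of $n$ convex piecewise-linear functions, each accessible through an oracle that returns its largest piece at a query point. A cutting-plane method can store the $n$ returned pieces separately, or it can store only their sum. For structural SVMs, this is the choice between the $n$-slack algorithm (Tsochantaridis et al, 2005) and the 1-slack algorithm (Joachims et al, 2009). The same choice arises in the decomposition methods of Benders (1962) and of Dantzig and Wolfe (1960).

Joachims et al (2009) asked what is gained by moving to a single slack variable. Their answer was that the quadratic programs stay small, since $O(CR^2/\varepsilon)$ aggregated constraints suffice. Here $C$ is the regularization constant, $R$ bounds the features, and $\varepsilon$ is the precision. This leaves two questions. First, their experiments show a much weaker dependence on $C$ and $\varepsilon$, and the matching lower bounds need a dimension that grows like $1/\varepsilon$ (Joachims et al, 2009; Saha et al, 2009). Does the number of iterations have to depend on these numbers at all? Second, the same bound holds for the passes of the batch $n$-slack algorithm, whose model is tighter given the same oracle answers. If only oracle calls are counted, is keeping the pieces separate at least as good?

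In this paper, we show that the answer to both questions is no when the dimension is fixed. The number of 1-slack iterations is strongly polynomial, meaning that it is bounded by a polynomial in the combinatorial size of the problem alone (Theorem 1 and Corollary 1). This extends Radzik's (1992) theorem on Newton's method from one variable to any fixed number of variables. For the general cutting-plane method, our bound is tight up to logarithmic factors (Theorem 2).

With two slack variables, the number of passes can be exponential (Theorem 3). With many, it can be $\Omega(\kappa/(\log\log\kappa)^3)$ for $\kappa=CR^2/\varepsilon$, in dimension only $O(\log\log\kappa)$ (Theorem 4).

The reason for the difference is that every 1-slack constraint was, at some point, the most violated constraint of the whole problem. The $n$-slack model also contains sums of pieces that were found at different points. Such sums can raise the lower bound in very small steps, each time moving the iterate to another point where the oracle reveals little.

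## 2 Cutting-Plane Training of Structural SVMs

For a training example $(x_i,y_i)$ and a label $y$ from a finite set $\mathscr Y$, define the affine function

$$f_{i,y}(\mathbf w)=\Delta(y_i,y)-\mathbf w^T[\Psi(x_i,y_i)-\Psi(x_i,y)],\qquad \mathbf w\in\Re^N .$$

Let $R$ be the largest norm of the gradients of these functions. The correct label gives the zero function, and all $f_{i,y}(0)$ are non-negative. Conversely, any $n$ finite families of affine functions with these two properties arise from a training set. We therefore describe training sets by listing such functions. With margin-rescaling, training has two equivalent forms.

**Optimization Problem 1** ($n$-SLACK STRUCTURAL SVM)

$$\min_{\mathbf w,\boldsymbol\xi\ge0}\ \tfrac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\xi_i\qquad s.t.\quad\forall i,\ \forall y:\ f_{i,y}(\mathbf w)\le\xi_i$$

**Optimization Problem 2** (1-SLACK STRUCTURAL SVM)

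$$\min_{\mathbf w,\xi\ge0}\ \tfrac12\|\mathbf w\|^2+C\xi\qquad s.t.\quad\forall(\bar y_1,\dots,\bar y_n):\ \frac1n\sum_{i=1}^nf_{i,\bar y_i}(\mathbf w)\le\xi$$

Both algorithms below start with an empty working set, $\mathbf w=0$, and zero slacks. We assume that quadratic programs are solved exactly and that no constraint is removed.

**Algorithm 1** for OP2.

1. Solve OP2 over the working set.
2. For each $i$, ask the separation oracle for $\hat y_i\in\operatorname{argmax}_y f_{i,y}(\mathbf w)$.
3. If the constraint for $(\hat y_1,\dots,\hat y_n)$ is violated by more than $\varepsilon$, add it and go to Step 1. Otherwise stop.

**Algorithm 2** for OP1.

1. For $i=1,\dots,n$, ask the oracle for $\hat y_i$, and add its constraint if $f_{i,\hat y_i}(\mathbf w)>\xi_i+\varepsilon$. The *sequential* version re-solves OP1 over the working set after each addition. The *batch* version re-solves at the end of the pass.
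2. Repeat until a pass adds nothing.

The sequential version is the $n$-slack algorithm stated by Joachims et al (2009). The batch version is a regularized form of the multicut method of Birge and Louveaux (1988).

We measure the size of a problem as follows. A family of affine functions has **$m$ parts with multiplicity $U\ge1$** if there are affine functions $p_0,\dots,p_m$ such that every member can be written as

$$p_0+c_1p_1+\dots+c_mp_m\qquad\text{with integers } |c_k|\le U. \tag{1}$$

The coefficients of the $p_k$ are arbitrary real numbers. A training set has $m$ parts if the constraint functions of OP2 do. The algorithms never see this representation.

In sequence tagging, a part is a position in a training sentence together with a pair of tags. In parsing it is an anchored rule, and in graph labeling it is a labeled node or edge. A loss that does not decompose adds one part for each value it can take on each example. Furthermore, if all coefficients of all $f_{i,y}$ are $L$-bit integer multiples of a common unit, then binary expansion gives

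$$m=O(N(L+\log n)),\qquad U=1. \tag{2}$$

Algorithm 1 is a regularized form of the method of Kelley (1960), and it is dual to fully corrective Frank–Wolfe (Lacoste-Julien et al, 2013). Linear convergence is known for the latter on polytopes, at a rate that depends on a geometric condition number (Lacoste-Julien and Jaggi, 2015). With arbitrary tie-breaking, Kelley's method can need a power of $1/\varepsilon$ iterations in fixed dimension (see Nesterov, 2004), and Dadush et al (2022) point out the lack of general quantitative guarantees for the standard cut loop. Counting pieces does not help, since parametric combinatorial problems can have exponentially many even with one parameter (Carstensen, 1983). De Loera et al (2018) give an exponential lower bound in growing dimension for a variant of Wolfe's related method.

Closest to our upper bound is work on a single parameter. Radzik (1992) proved that the Newton–Dinkelbach method is strongly polynomial for linear fractional combinatorial optimization. Wang et al (2006) improved the bound to $O(m^2\log m)$, and Dadush et al (2021) obtained $O(m\log m)$ for a modified method. Mehlhorn and Ziegelmann (2000) proved that their hull approach for resource constrained shortest paths is polynomial for one resource. Parametric search gives strongly polynomial algorithms in any fixed dimension (Norton et al, 1992), but these are different algorithms, and they simulate the inner workings of the oracle.

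On the negative side, it is known that the multicut method is not faster on every instance (see Birge and Louveaux, 1988). We know of no earlier superpolynomial separation in this direction.

## 3 Analysis of the 1-Slack Algorithm

### 3.1 A Strongly Polynomial Bound

The argument uses very little about SVMs, so we give it for a more general problem. Let $\varphi:\Re^D\to\Re$ be convex, let $X$ be a polyhedron, and let $\mathscr L$ be a finite family of affine functions, called cuts.

**Optimization Problem 3** (GENERAL FORM)

$$\min_{z\in X}\ \varphi(z)\qquad s.t.\quad\forall\ell\in\mathscr L:\ \ell(z)\le0$$

In iteration $t$, the *cutting-plane method* computes the minimizer $z_t$ of $\varphi$ over $X$ subject to the cuts $\ell_1,\dots,\ell_{t-1}$. It then obtains $\ell_t\in\operatorname{argmax}_{\ell\in\mathscr L}\ell(z_t)$ and stops if $\ell_t(z_t)\le0$. The oracle may break ties arbitrarily.

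**Theorem 1.** (ITERATION COMPLEXITY OF THE CUTTING-PLANE METHOD)
*Suppose that $\mathscr L$ has $m$ parts with multiplicity $U$, and that each working-set problem has a unique minimizer. Then the cutting-plane method solves OP3 exactly after at most*

$$c_D\,\big(m\log^2(2mU)\big)^D$$

*iterations, where $c_D=(2D)^{O(D^2)}$ depends only on $D$.*

*Proof.* We will show that the recently added support vectors can be replaced completely only $O(m\log^2(2mU))$ times before their number has to grow. Since there are at most $D$ support vectors, the bound follows by induction.

Let $\ell_1,\dots,\ell_T$ be the cuts that are added. All constraints are affine, so Kuhn–Tucker multipliers exist (Rockafellar, 1970, Theorem 28.2). By Carathéodory's theorem for cones, at most $D$ of them need to be non-zero. Hence there are a set $A_t\subseteq\{1,\dots,t-1\}$ with $|A_t|\le D$ and weights $\alpha_{tj}>0$ such that

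$$\varphi(z)+\sum_{j\in A_t}\alpha_{tj}\ell_j(z)\ge\varphi(z_t)\qquad\forall z\in X .$$

Uniqueness of the minimizers implies that $\varphi(z_t)$ is strictly increasing. Moreover, $\ell_j(z_s)\le0$ for $j<s$. Substituting $z=z_s$ therefore gives

$$\sum_{j\in A_t,\ j\ge s}\alpha_{tj}\,\ell_j(z_s)>0\qquad\forall s<t. \tag{3}$$

Define the *order* of an interval $I\subseteq\{1,\dots,T\}$ as $\max_{t\in I}|A_t\cap I|$. Let $\tau_r$ be the greatest length of an interval of order at most $r$. Taking $s=t-1$ in (3) shows that $t-1\in A_t$, so $\tau_0\le1$. Also $\tau_D=T$.

Let $I$ have order at most $r\ge1$. Divide it into $B$ consecutive blocks of length $\tau_{r-1}+1$ and a shorter remainder. Each block has order at least $r$. Thus block $b$ contains an iteration $t_b$ for which at least $r$ members of $A_{t_b}$ lie in that block. As $I$ has order at most $r$, all other members of $A_{t_b}$ precede $I$. Among the $r$ members in the block, let $j_b$ be one with the largest weight. Write

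$$\hat\ell_b=\ell_{j_b},\qquad\hat z_b=z_{j_b},\qquad v_b=\hat\ell_b(\hat z_b)>0 .$$

For $a<b$, the cut $\hat\ell_a$ is in the working set when $\hat z_b$ is computed, so

$$\hat\ell_a(\hat z_b)\le0\qquad\forall a<b. \tag{4}$$

For $a>b$, apply (3) with $t=t_a$ and $s=j_b$. The sum runs over exactly the $r$ members of $A_{t_a}$ in block $a$. Each of these cuts has value at most $v_b$ at $\hat z_b$, because $\hat\ell_b$ is the most violated cut there. Since the weighted sum is positive, the cut with the largest weight has value at least $-(r-1)v_b$. Consequently,

$$|\hat\ell_a(\hat z_b)|\le D\,v_b\qquad\forall a\ge b. \tag{5}$$

By Lemma 1 (see Appendix), there is a $k=O(m\log(2mU))$ such that any $k$ cuts satisfy a non-trivial linear relation with coefficients in $\{-1,0,1\}$. Lemma 2 then bounds the length of a sequence with properties (4) and (5) by

$$B\le B^*=(2D)^{O(D)}\,m\log^2(2mU).$$

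It follows that $\tau_r+1\le(B^*+1)(\tau_{r-1}+1)$, and therefore $T+1\le2(B^*+1)^D$. □

Note that the proof tolerates an approximate oracle. If the returned cut always attains a fraction $\theta>0$ of the largest violation, then (5) holds with $D/\theta$ in place of $D$, and only the constant changes.

### 3.2 Consequences for SVMs and Column Generation

**Corollary 1.** (EXACT 1-SLACK TRAINING)
*On a training set with $N$ features and $m$ parts of multiplicity $U$, Algorithm 1 stops after at most*

$$c_{N+1}\big(m\log^2(2mU)\big)^{N+1}$$

*iterations, for every $C>0$ and every $\varepsilon\ge0$. For $\varepsilon=0$ it returns the exact optimum.*

*Proof.* Apply Theorem 1 with $z=(\mathbf w,\xi)$ and $X=\{\xi\ge0\}$. Strict convexity makes the minimizing $\mathbf w$ unique, and $\mathbf w$ determines $\xi$. A positive $\varepsilon$ can only end the run earlier. □

Slack-rescaling with an integer-valued loss is covered as well. It multiplies the coefficients in (1) by the loss, and $U$ enters only through its logarithm.

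Next, consider minimizing $c^Ty$ over an arbitrary set $Y\subseteq\{0,1\}^m$ subject to $d$ side constraints $Ay\le b$. The Lagrangian dual maximizes $\theta$ subject to

$$\theta\le c^Ty+\lambda^T(Ay-b)\qquad\forall y\in Y .$$

We restrict $(\lambda,\theta)$ to a box with $\lambda\ge0$ that contains an optimum. The cutting-plane method for this problem is Dantzig–Wolfe column generation with one convexity constraint.

**Corollary 2.** (COLUMN GENERATION WITH FEW SIDE CONSTRAINTS)
*Suppose that all columns are kept and that the lexicographically smallest optimal $(\lambda,\theta)$ is used in each iteration. For fixed $d$ and arbitrary real $A,b,c$, column generation terminates after $O((m\log^2(2m))^{d+1})$ pricing steps.*

*Proof.* There are finitely many working sets, and each defines a polytope. For sufficiently small $\delta>0$, the selected point is therefore always the unique minimizer of $-\theta+\delta\lambda_1+\dots+\delta^d\lambda_d$. Theorem 1 applies, and its bound does not involve $\delta$. □

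This gives a polynomial bound for the relaxation studied by Mehlhorn and Ziegelmann (2000) with any fixed number of resources. For $D=1$, Theorem 1 gives $O(m\log^2m)$ iterations for the unmodified Newton–Dinkelbach method.

### 3.3 Is the Exponent Necessary?

The following example, in the spirit of Klee and Minty (1972), makes the algorithm run through the states of an $N$-digit counter.

**Theorem 2.** (LOWER BOUND FOR ONE SLACK)
*For all $N,\mu\ge1$ there are a value of $C$ and a training set with one example, $N$ features, and $m=O(N^2\mu)$ parts of multiplicity one, on which Algorithm 1 with $\varepsilon\le1$ takes at least $\mu^N$ iterations.*

*Proof.* Let $\sigma_a(v,z)=8^{\mu+1-a}(2^av-z)$ for $1\le a\le\mu$, and let $\sigma_{\mu+1}(v,z)=v$. For strings $\mathbf a\in\{1,\dots,\mu\}\times\{1,\dots,\mu+1\}^{N-1}$, define affine functions of $z\in\Re^N$ by

$$h_\emptyset=1,\qquad h_{a_1\dots a_k}(z)=\sigma_{a_k}\big(h_{a_1\dots a_{k-1}}(z),z_k\big).$$

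The incorrect labels are all $h_{\mathbf a}$ and the functions $\Lambda(1-z_k)$, expressed in the variables $w_k=s_kz_k$. All are positive at the origin. The $h_{\mathbf a}$ have $O(N\mu)$-bit integer coefficients in $z$. Hence $O(N^2\mu)$ parts suffice for any positive $\Lambda$ and $s_k$.

The point $(2^\mu,1,\dots,1)$ satisfies all constraints with $\xi=0$. For large $C$, every working-set problem therefore has $\xi=0$. For large $\Lambda$, the first $N$ iterations add the constraints $z_k\ge1$.

Define $z^{\mathbf a}$ recursively by $z_k=1$ if $a_k=1$, and $z_k=2^{a_k-1}h_{a_1\dots a_{k-1}}(z)$ otherwise. We claim that the algorithm visits all $z^{\mathbf a}$ in lexicographic order of $\mathbf a$.

First, the oracle returns $h_{\mathbf a}$ at $z^{\mathbf a}$. Each $\sigma_a$ is strictly increasing in $v$, so the digits can be maximized one at a time. Let $v\ge1$ be the value of the prefix.

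- If $a_k=1$, then $\sigma_1\ge8^\mu v$, while every other digit gives at most half of this.
- If $a_k>1$, the digit $a_k-1+r\le\mu$ gives a fixed positive multiple of $8^{-r}(2^r-1)$. For $a_k\le\mu$ this is uniquely largest at $r=1$, where the value is at least $8v$. For $a_k=\mu+1$ all these values are non-positive, so the digit $\mu+1$ wins.

In particular, $h_{\mathbf a}(z^{\mathbf a})\ge8>\varepsilon$.

Second, $z^{\mathbf a}$ satisfies every lexicographically earlier cut. At the first differing digit the value becomes non-positive, and it stays so because $z^{\mathbf a}\ge1$.

Finally, for each $k$ there is a tight earlier constraint of the form $z_k\ge$ (an affine function of $z_1,\dots,z_{k-1}$). It is $z_k\ge1$ if $a_k=1$, and otherwise it is the cut for $(a_1,\dots,a_{k-1},a_k-1,\mu+1,\dots,\mu+1)$. The Kuhn–Tucker system for these constraints is triangular. Its $k$-th multiplier equals $s_k^2z_k$ plus a combination of the later multipliers, with coefficients that do not depend on the scales. If all ratios $s_k/s_{k+1}$ are large enough, the multipliers are positive for every $\mathbf a$. Hence $z^{\mathbf a}$ solves its working-set problem. □

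Since $\xi$ stays zero, this is also a run of the general method in dimension $D=N$. For fixed $D$, Theorem 1 is therefore tight up to logarithmic factors.

## 4 Comparison with the $n$-Slack Algorithm

Inequality (5) fails when there are several slack variables, since a piece of one example is never compared with the pieces of another. We now show that the conclusion of Theorem 1 fails as well.

### 4.1 How Many Passes can Two Slacks Need?

**Theorem 3.** (EXPONENTIAL LOWER BOUND IN FIXED DIMENSION)
*There is a constant $c>0$ with the following property. For arbitrarily large $m$, there is a training set with $n=2$ examples, $N=196$ features, and $m$ parts of multiplicity one, on which the batch version of Algorithm 2 with $C=n$ and $\varepsilon\le1$ makes at least $2^{cm}$ passes. The same holds for the sequential version with $n=3$.*

By Corollary 1, Algorithm 1 solves these problems exactly in polynomially many passes.

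The construction uses pieces $a_t$ of one example and $b_t$ of another, whose sum moves the solution from a point $P_t$ to a point $P_{t+1}$. The piece $a_t$ is found at $P_t$, and $b_t$ is found at a nearby point $Q_t$. At each of these points, the other example would reveal a much later piece. We hide that piece behind a steep *mask*, which has no effect after the current round.

*Proof.* **Construction.** Take $T$, $L_u$, $\mathbf h_u$, $\mathbf z_t$, and $B_t(u)=\mathbf h_u^T\mathbf z_t$ from Lemma 3 (see Appendix). In $\Re^{193}$, put

$$H_u=(\mathbf h_u,L_u),\qquad Z_t^+=(\mathbf z_t,0),\qquad Z_t^-=(-\mathbf z_t,1).$$

The notation $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $T$. Let $A$ be a power of $T$ that is sufficiently large compared with all these factors.

Write $\mathbf w=(z,\gamma,\zeta)\in\Re^{193}\times\Re^2\times\Re$, and let $e$ be the last coordinate of $z$. Set $\gamma_t=A^3(t,t^2)$ and $\nu_t=(-2t,1)$, so that $\nu_t^T(\gamma_u-\gamma_t)=A^3(u-t)^2$. For $1\le t\le T$, define

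$$P_t=(Z_t^+,\gamma_t,A^9-2t),\quad\tilde P_t=(Z_t^-,\gamma_t,A^9-2t),\quad Q_t=(Z_t^-,\gamma_t+A\nu_t,A^9-2t).$$

For $0\le u<T$ and $1\le t<T$, let $\lambda_u=A^8L_u+2A^7u$ and

$$\begin{aligned}
a_u(\mathbf w)&=A^8H_u^Tz+A^7u+u(\zeta-A^9),\\
b_u(\mathbf w)&=\lambda_u+\tfrac12\|P_{u+1}\|^2-P_{u+1}^T\mathbf w-a_u(\mathbf w),\\
M_t(\mathbf w)&=A^7\,(Q_t-P_t)^T(Q_t-\mathbf w),\\
M'_t(\mathbf w)&=A^7\,\big[A^2(2e-1)-\nu_t^T(\gamma-\gamma_t)\big].
\end{aligned}$$

By definition,

$$\tfrac12\|\mathbf w\|^2+a_u(\mathbf w)+b_u(\mathbf w)=\lambda_u+\tfrac12\|\mathbf w-P_{u+1}\|^2. \tag{6}$$

The incorrect labels are the following functions, each increased by the constant $A^{20}$.

| Example | Incorrect labels |
|---|---|
| 1 | all $a_u$ and all $a_{t-1}+M'_t$ |
| 2 (sequential version only) | $0$ and all $M_t$ |
| 3 | all $b_u$ and all $b_{t-1}+M_t$ |

The constant makes every incorrect label positive at the origin and at all points considered below. The correct labels thus play no role, and we omit the constant. All coefficients are multiples of $1/2$ of size $T^{O(1)}$, so (2) gives $m=O(\log T)$. It suffices to show that at least $T$ passes are made.

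**Values of the labels.** At any of the points $P_t,\tilde P_t,Q_t$,

$$\begin{aligned}
a_u&=A^8H_u^Tz+A^7u+O^*(1),\\
b_u+\tfrac12\|\mathbf w\|^2&=A^8(L_u-H_u^Tz)+A^7u+O^*(A^6).
\end{aligned}$$

For $z=Z_t^+$, the two coefficients of $A^8$ are $B_t(u)$ and $L_u-B_t(u)$. For $z=Z_t^-$ they are interchanged. Ties between these integers are decided by the term $A^7u$. Lemma 3 therefore yields:

- **(F1)** At $P_t$, $\tilde P_t$, and $Q_t$, the largest of $a_0,\dots,a_{t-1}$ is $a_{t-1}$, and the largest of $b_0,\dots,b_{t-1}$ is $b_{t-1}$. For $t<T$, also $a_t<a_{t-1}$ at $\tilde P_t$ and $Q_t$.
- **(F2)** For $t<T$, the function $a_t$ exceeds every other $a_u$ by at least $A^8/2$ at $P_t$. The same holds for $b_t$ among the $b_u$ at $Q_t$.

Now let $z=O^*(1)$ and $\gamma=\gamma_u+O^*(A)$ with $u\ne t$. Then

$$M_t=-A^{11}(u-t)^2+O^*(A^9),\qquad M'_t=-A^{10}(u-t)^2+O^*(A^9).$$

Together with direct substitution for $u=t$, this gives:

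- **(F3)** The masks $M_t$ and $M'_t$ are negative at the origin. For $u\ne t$, they are also negative at $Q_u$ and within distance $O^*(1)$ of $P_u$.
- **(F4)** $M_t\ge A^9/2$ within distance $O^*(1)$ of $P_t$, and $M_t(Q_t)=0$. Furthermore, $M'_t(P_t)<0$ and $M'_t(Q_t)\ge A^9/2$.

At $P_t$ and $Q_t$, the differences among the $a_u$ and among the $b_u$ are $O^*(A^8)$. A mask of value at least $A^9/2$ therefore decides the answer of the oracle.

**The first pass.** At the origin, $a_u=-uA^9+O^*(A^7)$ and $b_u=b_0-uA^9+O^*(A^8)$. By (F3), the oracle returns $a_0$, $0$, and $b_0$. The first two are constant, so the sequential version also makes all three queries at the origin. By (6), the next solution is $P_1$.

**One round.** Suppose that a pass starts at $P_t$ with $t<T$. Suppose also that the working set consists of $a_0,\dots,a_{t-1}$, $b_0,\dots,b_{t-1}$, the constant label of Example 2 if present, and labels with masks of index below $t$. By (F2)–(F4), Example 1 returns $a_t$.

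In the batch version, Example 3 returns $b_{t-1}+M_t$ in the same pass.

In the sequential version, the problem is first re-solved. Its objective, as a function of $\mathbf w$, is at least $\lambda_{t-1}+\frac12\|\mathbf w-P_t\|^2$ by (6). By (F1) and (F3), equality holds at $\tilde P_t$. The new solution is thus within distance $\|\tilde P_t-P_t\|=O^*(1)$ of $P_t$, and Example 2 returns $M_t$.

In both versions, the objective over the working set is now at least

$$\lambda_{t-1}+\tfrac12\|\mathbf w-P_t\|^2+\max\{0,M_t(\mathbf w)\}. \tag{7}$$

Since $M_t(Q_t)=0$ and $(Q_t-P_t)+A^{-7}\nabla M_t=0$, the unique minimizer of (7) is $Q_t$. By (F1) and (F3), the objective equals (7) there. Hence the next solution is $Q_t$.

At $Q_t$, Example 3 returns $b_t$. In the batch version, Example 1 also returns $a_{t-1}+M'_t$. The objective is now at least $\lambda_t+\frac12\|\mathbf w-P_{t+1}\|^2$, with equality at $P_{t+1}$ by (F1) and (F3). The next pass therefore starts at $P_{t+1}$, with a working set of the assumed form.

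Every constraint returned above is violated by more than one. Including the first pass, both versions make at least $T=2^{\Omega(m)}$ passes. □

The slowdown is not an artifact of the stopping rule. By (6), (F1), and (F3), the optimum is $P_T$, and all earlier iterates are at distance at least $A^3/2$ from it.

### 4.2 Can Caching Increase the Number of Oracle Calls?

To save oracle calls, Joachims et al (2009) store recent answers for each example. Algorithm 1 then builds its constraints from the stored labels, and it calls the oracle only when no combination of them is sufficiently violated. This lets in sums of pieces that were found at different points.

**Corollary 3.** (CACHING CAN BE EXPONENTIALLY WORSE)
*Run Algorithm 1 with $\varepsilon=0$ and with caches that always contain the last three oracle answers for each example. On the two-example training sets of Theorem 3, it makes $2^{\Omega(m)}$ oracle calls. Without caches it makes $m^{O(1)}$.*

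*Proof.* We show by induction that the oracle is called at the same points as in the batch version of Algorithm 2. The lower bounds (6) and (7) that identify the next such point use only the last three answers for each example. The problem over all cached labels and the problem over all labels seen so far therefore have the same value and the same unique minimizer.

When the caches yield no violated constraint, the current solution is feasible for the first problem. Its objective is at most the value of the second, since it solves a relaxation of that problem. Hence it is the common minimizer. The bound without caches is Corollary 1. □

### 4.3 How does the Number of Passes Scale with $C$ and $\varepsilon$?

With $\varepsilon=1$, Theorem 3 gives a lower bound that is a small power of $\kappa=CR^2/\varepsilon$. With more examples, the power approaches one. The construction places the iterates on a product of circles of different scales, an idea related to the embeddings of Assouad (1983).

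**Theorem 4.** (NEARLY LINEAR DEPENDENCE ON $\kappa$)
*Let $e_0=0$ and $e_j=\lfloor4e_{j-1}/3\rfloor+1$. Let $J,b\ge2$ be integers with $n=b^{e_J}\ge128J^2$. There is a training set with $n$ examples, $N=2J+1$ features, and $R^2=O(J^3b^3)$, on which the batch version of Algorithm 2 with $C=n$ and $\varepsilon=1$ makes at least $n$ passes. Algorithm 1 needs at most $N^{O(N^2)}(\log n)^{O(N)}$ iterations on it.*

Note that $e_J\ge(4/3)^{J-1}$. For fixed $J$, the theorem gives $\Omega(\kappa^{1-\eta})$ passes in dimension $O(\log(1/\eta))$. For $b=2$, it gives $\Omega(\kappa/(\log\log\kappa)^3)$ passes in dimension $O(\log\log\kappa)$, where Algorithm 1 needs only $\kappa^{o(1)}$.

*Proof.* Let $q_j=b^{e_j}$. Let $\nu_t\in\Re^{2J}$ have $j$-th block $(\cos(2\pi t/q_j),\sin(2\pi t/q_j))$, and obtain $\gamma_t$ by multiplying that block by $\sqrt{q_j}$. Summing over the blocks gives

$$|(\gamma_i-\gamma_{i-1})^T\gamma_t|\le2\pi J. \tag{8}$$

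For distinct $t,u\in\{0,\dots,n-1\}$, take the smallest $j$ such that $q_j$ does not divide $t-u$. Then $(t-u)/q_j$ is at distance at least $q_{j-1}/q_j$ from the integers. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le\frac12$,

$$\nu_t^T(\gamma_t-\gamma_u)\ge8\,q_{j-1}^2\,q_j^{-3/2}\ge8\,b^{-3/2}. \tag{9}$$

Write $\mathbf w=(\gamma,\zeta)$ and define

$$\begin{aligned}
d_i(\mathbf w)&=7J+1-(\gamma_i-\gamma_{i-1})^T\gamma+\tfrac{8J}n(\zeta-n),\\
M_t(\mathbf w)&=15J-2Jb^{3/2}\,\nu_t^T(\gamma_t-\gamma).
\end{aligned}$$

Example $i\in\{1,\dots,n\}$ has the incorrect labels $0$, $d_i$, and all $M_t$ with $0\le t<n$ and $t\ne i-1$. Each is increased by the common function $n^{10}-\gamma_0^T\gamma/n-\zeta$. All gradients have squared norm $O(J^3b^3)$.

Let $\mathbf w_t=(\gamma_t,n-8Jt/n)$. By (8) and (9), at $\mathbf w_t$ we have

$$\tfrac32\le d_i\le14J,\qquad M_t=15J,\qquad M_u\le-J\quad(u\ne t).$$

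At the origin, all $d_i$ and $M_t$ are at most $-1$. The first pass therefore adds the labels $0$, and the solution moves to $\mathbf w_0$.

At $\mathbf w_t$, example $t+1$ returns $d_{t+1}$ and all other examples return $M_t$. Each of these constraints is violated by more than one. Selecting $d_i$ for $i\le t+1$ and $0$ for the other examples gives a quadratic lower bound on the new objective, with minimizer $\mathbf w_{t+1}$. For $t+1<n$ this bound is tight there. Hence the algorithm visits $\mathbf w_0,\dots,\mathbf w_{n-1}$.

All comparisons hold with a margin of at least $1/2$, and each iterate is the negative sum of $n$ gradients. Rounding all coefficients to multiples of $n^{-10}$ therefore preserves the sequence of answers. After rounding, (2) gives $m=O(N\log n)$, and Corollary 1 bounds the iterations of Algorithm 1. □

## 5 Conclusions

We showed that aggregating constraints does more than keep the working set small. In fixed dimension, it guarantees exact termination after a strongly polynomial number of iterations. This guarantee is lost with two slack variables, and it is also lost when cached answers are recombined.

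The results concern the worst case. Their constants grow quickly with $N$, so they do not predict iteration counts for models with millions of features. For SVMs, our bounds leave the exponent of $m$ between $N$ and $N+1$. The upper bound also relies on keeping all constraints, and it does not cover implementations that remove inactive ones.

## Appendix

The first lemma is a standard pigeonhole argument. It plays the role of the lemma of Goemans on geometrically decreasing subset sums in the one-dimensional analysis (see Radzik, 1998).

**Lemma 1.** *For a family with $m$ parts of multiplicity $U$, there is a $k=O(m\log(2mU))$ such that any $k$ members satisfy a non-trivial linear relation with coefficients in $\{-1,0,1\}$.*

*Proof.* Represent each member by its vector $(1,c_1,\dots,c_m)$ from (1). The $2^k$ subset sums of $k$ such vectors take at most $(2kU+1)^{m+1}$ values. For a suitable $k=O(m\log(2mU))$, this is less than $2^k$. Two distinct subsets then have the same sum, and their difference is the required relation. □

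The second lemma uses bases of maximal determinant, also known as barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 2.** *Let $\ell_1,\dots,\ell_B$ be affine functions on $\Re^D$, let $z_1,\dots,z_B$ be points, and let $K\ge1$ and $k\ge2$. Suppose that $v_b=\ell_b(z_b)>0$ for all $b$, and that*

$$\ell_a(z_b)\le0\quad(a<b),\qquad|\ell_a(z_b)|\le Kv_b\quad(a\ge b).$$

*Suppose also that any $k$ of the functions satisfy a non-trivial relation with coefficients in $\{-1,0,1\}$. Then $B\le qkrH$, where*

$$q=D+1,\qquad r=\lfloor q\log_2k\rfloor+1,\qquad H=\lceil4qK+1\rceil^q .$$

*Proof.* The spaces $\operatorname{span}\{\ell_a:a\ge b\}$ are non-zero, decrease with $b$, and have dimension at most $q$. The indices therefore split into at most $q$ intervals on which this space is constant. Fix one interval, and let $p$ be the dimension of its space. Using coordinates on that space, define for $b$ in the interval

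$$V_b=\max\{|\det(\ell_{a_1},\dots,\ell_{a_p})|:\ a_1,\dots,a_p\ge b\}>0 .$$

We first show that $V_s\ge2V_{s+H}$ whenever $s$ and $s+H$ both lie in the interval. Suppose not, and take a basis that attains $V_{s+H}$. By Cramer's rule, every $\ell_a$ with $a\ge s$ has a coordinate vector $\beta_a\in[-2,2]^p$ in this basis.

Let $s\le a<b\le s+H$. All basis functions have index at least $b$, so their values at $z_b$ are at most $Kv_b$ in absolute value. Thus

$$v_b\le(\ell_b-\ell_a)(z_b)\le qKv_b\,\|\beta_b-\beta_a\|_\infty .$$

The $H+1$ vectors $\beta_s,\dots,\beta_{s+H}$ therefore have pairwise distance at least $1/(qK)$. But $[-2,2]^p$ is covered by at most $H$ half-open cubes of side $1/(qK)$, which is a contradiction.

Now suppose that the interval has more than $krH$ elements. Let $s_0$ be its first element and $s_i=s_0+irH$. For $1\le i\le k$, put

$$S_i=\operatorname{conv}\{\pm\ell_a:a\ge s_i\}.$$

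If every $\ell_a$ with $a\ge s_{i-1}$ belonged to $kS_i$, multilinearity of the determinant would give $V_{s_{i-1}}\le k^pV_{s_i}$. However, $V_{s_{i-1}}\ge2^rV_{s_i}>k^qV_{s_i}$. Hence there is an index $a_i$ with $s_{i-1}\le a_i<s_i$ and $\ell_{a_i}\notin kS_i$.

The functions $\ell_{a_1},\dots,\ell_{a_k}$ satisfy a non-trivial relation with coefficients in $\{-1,0,1\}$. Let $i$ be the first position with a non-zero coefficient. Then $\ell_{a_i}$ is a signed sum of fewer than $k$ functions with index at least $s_i$. It therefore belongs to $kS_i$, a contradiction. Each of the at most $q$ intervals thus has at most $krH$ elements. □

**Lemma 3.** *For arbitrarily large $T$, there are integers $0=L_0<L_1<\dots<L_T$ and vectors $\mathbf h_0=0,\mathbf h_1,\dots,\mathbf h_T,\mathbf z_1,\dots,\mathbf z_T\in\mathbb Z^{192}$, all of size $T^{O(1)}$, such that $B_t(u)=\mathbf h_u^T\mathbf z_t$ satisfies, for $1\le t\le T$:*

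1. *$B_t(u)\le B_t(t)-1$ for all $u\ne t$;*
2. *$B_t(t-1)=0$, and $L_u-L_{t-1}\le B_t(u)\le0$ for all $u<t$;*
3. *$L_t-B_t(t)\le L_{t-1}-1$.*

*Proof.* Define sequences by $G_0=(1)$ and the concatenation $G_j=(G_{j-1},G_{j-1},4^j)$. Fix a large $h$, write $G_h=(g_1,\dots,g_I)$ with $I=2^{h+1}-1$, and let $T=64I$.

The sequence has two properties. First, $g_{i+1}\le4g_i$, because every entry $4^j>1$ is preceded by $4^{j-1}$. Second, any stretch of consecutive entries with maximum $4^j$ has sum at most $4\cdot4^j$. Indeed, such a stretch lies within two adjacent copies of $G_j$, or within $G_h$ if $j=h$, and the sum of $G_j$ is less than $2\cdot4^j$.

Divide $\{1,\dots,T\}$ into groups of 64 consecutive indices, and let $i(u)=\lceil u/64\rceil$. Put

$$p_u=g_1+\dots+g_{i(u)},\qquad L_u=L_{u-1}+3g_{i(u)}^2 .$$

View $\mathbb Z^{192}$ as 64 blocks of three coordinates. For $u\ge1$, let $\mathbf h_u$ equal $(1,p_u,p_u^2)$ in block $u\bmod64$. Let $\mathbf z_t$ equal $4(g_{i(t)}^2-p_t^2,\,2p_t,\,-1)$ in block $t\bmod64$. All other entries are zero. Then

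$$B_t(u)=\begin{cases}4\big(g_{i(t)}^2-(p_u-p_t)^2\big)&\text{if }u\ge1\text{ and }u\equiv t\pmod{64},\\0&\text{otherwise.}\end{cases}$$

Claims 1 and 3 and the identity $B_t(t-1)=0$ follow directly.

For the rest of Claim 2, only $1\le u<t$ with $u\equiv t$ needs attention. Write $p_t-p_u=g_{i(t)}+s$, where $s$ is the sum of the $g_l$ with $i(u)<l<i(t)$. Then $B_t(u)=-4(2g_{i(t)}s+s^2)\le0$.

If there is no such $l$, then $B_t(u)=0$ and we are done. Otherwise let $\bar g$ be the largest of these $g_l$. The two properties give $g_{i(t)}\le4\bar g$ and $s\le4\bar g$, so $B_t(u)\ge-192\,\bar g^2$. A whole group with value $\bar g$ lies strictly between $u$ and $t$. Hence $L_{t-1}-L_u\ge64\cdot3\,\bar g^2=192\,\bar g^2$. □
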